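# Varying the parameters of the modified SSOR method for a class of block two-by-two linear systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The modified SSOR (MSSOR) method of Xie and Ma solves $(W+\mathrm iT)f=g$, with $W$ symmetric positive definite and $T$ symmetric, using two relaxation parameters. Its optimal pairs in $[0,2]^2$ fill two arcs. We ask whether the pair may be changed from step to step, and find the exact worst-case convergence factor of all sequences of optimal pairs. With $\rho=\rho(W^{-1}T)$, all sequences from one arc converge if and only if $\rho^4<4/3$, and all sequences from both arcs converge if and only if $\rho^2<(\sqrt5-1)/2$. For any set of nonnegative pairs that are small compared with $1/\sqrt{1+\rho^2}$, the convergence of all non-summable sequences is decided, to leading order, by the perimeter of a plane convex set. As $\rho\to\infty$, the largest range $[0,\bar\omega]$ in which the parameters may vary freely therefore has $\bar\omega\sim\pi\rho^{-2}$ for MSSOR, $2\pi\rho^{-2}$ for SOR and $\sqrt{2\pi}\,\rho^{-3/2}$ for SSOR, although the three stationary methods are equivalent.

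**KEYWORDS:** MSSOR method, nonstationary iteration, optimal parameters, joint spectral radius

**MSC2010:** 65F10

## INTRODUCTION

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T\ne0$. Separating real and imaginary parts in $(W+\mathrm iT)(u+\mathrm iv)=g$ gives

$$Ax\equiv\begin{pmatrix}W&-T\\T&W\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=b. \tag{1}$$

Write $A=D-L-U$, where $D$ is block diagonal and $L$, $U$ are strictly lower and upper block triangular. Throughout, $\rho$ is the spectral radius of $S=W^{-1}T$.

Salkuyeh et al [1] analysed the block SOR method for (1), and Liang and Zhang [2] analysed the SSOR method. Xie and Ma [3] gave the forward and backward sweeps separate parameters $\omega$ and $\tau$. They observed that this MSSOR method does not improve the optimal convergence factor, and saw its advantage in the wider choice of parameters. Indeed, its eigenvalues depend on the parameters only through $(1-\omega)(1-\tau)$, an instance of the classical equivalence of SOR, SSOR and unsymmetric SOR for two blocks [4, 5]. Hence a whole curve of pairs is optimal.

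It is natural to ask whether this freedom can be used while the iteration runs, as any adaptive choice of parameters would do. We therefore study the scheme

$$\begin{aligned}(D-\omega_kL)x^{(k+\frac12)}&=\big((1-\omega_k)D+\omega_kU\big)x^{(k)}+\omega_kb,\\(D-\tau_kU)x^{(k+1)}&=\big((1-\tau_k)D+\tau_kL\big)x^{(k+\frac12)}+\tau_kb.\end{aligned} \tag{2}$$

Does it converge if every pair $(\omega_k,\tau_k)$ is optimal? More generally, within which sets may the pair move freely?

For symmetric positive definite systems, Ostrowski [6] showed that the relaxation parameter may vary in any closed subinterval of $(0,2)$. For (1), the maximum-norm argument of Chazan and Miranker [7], applied in an eigenbasis of $S$, allows any closed subinterval of $(0,2/(1+\rho))$, but only when $\rho<1$. The spectral norm of a single sweep, studied for example in Ref. 8, gives another sufficient condition (see Remark 2). In time integration, Skeel [9] showed that variable steps destabilize the leapfrog method, and Piché [10] studied such parametric instabilities by perturbation methods. The divergence found below has the same mechanism. We know of no earlier sharp result for (2) with $\rho>1$, and of no determination of its worst-case rate over the optimal pairs.

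Theorem 1 gives that rate for every $\rho$, and Theorem 2 shows that even nearby optimal pairs cannot be mixed when $\rho$ is large. Theorem 3 gives an explicit convergence criterion for a square of parameters, which is exact for an unbounded set of values of $\rho$. Theorem 4 gives an asymptotically sharp criterion for arbitrary sets of small parameters.

We borrow two tools from the theory of switched systems. One is the use of polygonal norms to compute joint spectral radii [11]. The other is the worst trajectory of a planar system in continuous time [12, 13].

## THE NONSTATIONARY MSSOR ITERATIVE METHOD

Let $\mathbb H_{\omega\tau}$ be the iteration matrix of one step of (2), and let $\Omega$ be a bounded set of nonnegative pairs. We call $\Omega$ *safe* if (2) converges to the solution of (1) for every initial guess and every sequence in $\Omega$ with $\sum_k(\omega_k+\tau_k)=\infty$. The *worst-case convergence factor* of $\Omega$ is the joint spectral radius

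$$r(\Omega)=\lim_{k\to\infty}\ \sup_{(\omega_j,\tau_j)\in\Omega}\|\mathbb H_{\omega_k\tau_k}\cdots\mathbb H_{\omega_1\tau_1}\|^{1/k}.$$

Expand the errors in $u$ and $v$ in a $W$-orthonormal eigenbasis of $S$. Then all the matrices $\mathbb H_{\omega\tau}$ split into $2\times2$ blocks, one for each eigenvalue $\mu$ of $S$. Put

$$X(a)=\begin{pmatrix}a&(1-a)\mu\\0&1\end{pmatrix},\qquad Y(a)=\begin{pmatrix}1&0\\-(1-a)\mu&a\end{pmatrix},$$

and $a_1=1-\omega$, $a_2=1-\tau$, $\eta=a_1a_2$. The forward sweep is $Y(a_1)X(a_1)$ and the backward sweep is $X(a_2)Y(a_2)$. Since $X(a)X(a')=X(aa')$, and likewise for $Y$, the block is

$$H(\omega,\tau)=X(a_2)Y(\eta)X(a_1),\qquad\det H=\eta^2,\qquad\operatorname{tr}H=2\eta-(1-\eta)^2\mu^2. \tag{3}$$

Changing the sign of $\mu$ amounts to conjugation by $\operatorname{diag}(1,-1)$. For $\mu=0$ we have $H=\eta I$, which satisfies all the upper bounds and convergence claims below. We therefore assume $0<\mu\leqslant\rho$. The value $\mu=\rho$ occurs.

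Let $\nu=\sqrt{1+\mu^2}$, $M=1+2\mu^2$ and

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad K=\frac1\nu\begin{pmatrix}\mu&1\\1&-\mu\end{pmatrix}.$$

Then $J^2=-I$, $K^2=I$ and $KJ=-JK$. For $\omega,\tau\in[0,1)$ we write

$$t_1=\frac{\omega}{2-\omega},\quad t_2=\frac{\tau}{2-\tau},\quad d=t_1-t_2,\quad w=t_1t_2,\quad s=-\ln\eta,\quad\gamma=\mu\sinh s.$$

**Lemma 1** *Let $\omega,\tau\in[0,1)$, not both zero. Then*

$$H(\omega,\tau)=\eta\,(cI+\alpha J+\beta_1K+\beta_2JK), \tag{4}$$

*where*

$$c=1-2\mu^2\sinh^2\frac s2,\quad\alpha=\frac{\gamma(1-Mw)}{1+w},\quad\beta_1=\frac{\gamma\nu d}{1+w},\quad\beta_2=\frac{2\gamma\mu\nu w}{1+w},$$

*and*

$$\alpha^2-\beta_1^2-\beta_2^2=1-c^2. \tag{5}$$

*If $\mu\sinh(s/2)\leqslant1$, then $0<\alpha\leqslant\gamma-\beta_2$.*

*Proof*: Substituting $a_j=(1-t_j)/(1+t_j)$ gives

$$\begin{aligned}(1+t_1)^2\,Y(a_1)X(a_1)&=(1-Mt_1^2)I+2\mu t_1(J+\nu t_1K),\\(1+t_2)^2\,X(a_2)Y(a_2)&=(1-Mt_2^2)I+2\mu t_2(J-\nu t_2K).\end{aligned} \tag{6}$$

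The second right-hand side times the first has the traceless part

$$2\mu(t_1+t_2)\big((1-Mw)J+\nu dK+2\mu\nu wJK\big).$$

Divide by $\eta(1+t_1)^2(1+t_2)^2=(1-t_1^2)(1-t_2^2)$ and use

$$\sinh s=\frac{2(t_1+t_2)(1+w)}{(1-t_1^2)(1-t_2^2)}.$$

This gives $\alpha$, $\beta_1$ and $\beta_2$. The trace and determinant in (3) give $c$ and (5).

Next, $\gamma-\alpha=2\gamma\nu^2w/(1+w)\geqslant\beta_2$. The condition $\mu\sinh(s/2)\leqslant1$ is equivalent to $\nu\tanh(s/2)\leqslant1$, that is, to $\nu(t_1+t_2)\leqslant1+w$. It implies $4\nu^2w\leqslant(1+w)^2<2(1+w)$, so $\gamma-\alpha<\gamma$. □

By (6), if $F=H(\omega,0)$ and $B=H(0,\omega)$, then $B=JFJ^{-1}$. Hence

$$B^mF^m=-(J^{-1}F^m)^2,\qquad m=1,2,\dots \tag{7}$$

## SWITCHING AMONG THE OPTIMAL PARAMETERS

We first recall the stationary theory. Put $\nu_*=\sqrt{1+\rho^2}$.

**Lemma 2 (Ref. 1)** *The block SOR method for (1) converges if and only if its parameter lies in $(0,2/(1+\rho))$. Its optimal parameter is $\omega_*=2/(1+\nu_*)$, with convergence factor $\eta_*=1-\omega_*$.*

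By (3), $\mathbb H_{\omega\tau}$ has the eigenvalues of SOR with parameter $1-\eta$. The optimal pairs are therefore those with

$$(1-\omega)(1-\tau)=\eta_*.$$

(Theorem 2 of Ref. 3 is printed with $\mu_{\min}$ where Lemma 2 requires $\rho$.) In $[0,2]^2$ these pairs form two arcs, $\Omega_-\subset[0,1)^2$ and $\Omega_+\subset(1,2]^2$. With $s_*=-\ln\eta_*$ we have

$$\sinh\frac{s_*}2=\frac1\rho,\qquad\cosh s_*=1+\frac2{\rho^2},\qquad\gamma_*:=\rho\sinh s_*=\frac{2\nu_*}\rho>2. \tag{8}$$

**Theorem 1** *The worst-case convergence factors of the optimal pairs are*

$$r(\Omega_-)=r(\Omega_+)=\eta_*\Big(\gamma_*+\sqrt{\gamma_*^2-1}\Big), \tag{9}$$

$$r(\Omega_-\cup\Omega_+)=\eta_*\Big(\gamma_*\nu_*+\sqrt{\gamma_*^2\nu_*^2+1}\Big). \tag{10}$$

*Each is attained by alternating two pairs. Each arc is safe if and only if $\rho^4<4/3$. Their union is safe if and only if $\rho^2<(\sqrt5-1)/2$.*

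*Proof*: We treat (a) the arc $\Omega_-$, (b) the arc $\Omega_+$, (c) their union and (d) the thresholds.

(a) Take $\mu=\rho$ and $F=H(\omega_*,0)$. By (4), $J^{-1}F/\eta_*$ has trace $2\gamma_*$ and determinant 1. By (7), alternating $(\omega_*,0)$ and $(0,\omega_*)$ gives the factor in (9).

For the upper bound, fix $\mu\leqslant\rho$. On $\Omega_-$ the number $c=1-2\mu^2/\rho^2\in[-1,1]$ is constant. Put

$$\beta=\sqrt{\beta_1^2+\beta_2^2}=\sqrt{\alpha^2-1+c^2}\leqslant\alpha,\qquad\beta_*=\sqrt{\gamma_*^2-1+c^2}\leqslant\gamma_*.$$

Since $\beta_*^2-\beta^2=\gamma_*^2-\alpha^2$ and $\gamma\leqslant\gamma_*$, Lemma 1 yields

$$\beta_*-\beta\geqslant\gamma_*-\alpha\geqslant\beta_2\geqslant0. \tag{11}$$

Define $\chi$ by $\beta_*\sin\chi=c$ and $\beta_*\cos\chi=\sqrt{\gamma_*^2-1}$. As $\gamma_*>2$, we may take $|\chi|\leqslant\pi/6$. A rotation of coordinates leaves $J$ unchanged and brings the reflection $K$ to the form

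$$\begin{pmatrix}\sin\chi&\cos\chi\\\cos\chi&-\sin\chi\end{pmatrix}.$$

This rotation does not depend on the pair. In the new coordinates

$$\frac H{\eta_*}=\begin{pmatrix}c+y_2&y_1+\alpha\\y_1-\alpha&c-y_2\end{pmatrix},\qquad\begin{aligned}y_1&=\beta_1\cos\chi-\beta_2\sin\chi,\\y_2&=\beta_1\sin\chi+\beta_2\cos\chi.\end{aligned}$$

Because $|y_1|\leqslant\beta\leqslant\alpha$, the absolute column sums are $\alpha+\sigma y_1+|c-\sigma y_2|$ with $\sigma=\pm1$. Let $\Delta=\beta_*-\sigma\beta_1$. Then $\Delta\geqslant\beta_2$ by (11), and

$$\sigma y_1=\sqrt{\gamma_*^2-1}-\Delta\cos\chi-\sigma\beta_2\sin\chi,\qquad c-\sigma y_2=\Delta\sin\chi-\sigma\beta_2\cos\chi.$$

Since $\alpha\leqslant\gamma_*-\beta_2$, each column sum exceeds $\gamma_*+\sqrt{\gamma_*^2-1}$ by at most

$$-\beta_2-\Delta(\cos\chi-|\sin\chi|)+\beta_2(\cos\chi+|\sin\chi|)\leqslant\beta_2(2|\sin\chi|-1)\leqslant0.$$

Thus the 1-norm in these coordinates is bounded by the right-hand side of (9) for all pairs in $\Omega_-$.

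(b) By (3), $H(2-\omega,2-\tau)=X(-1)H(\omega,\tau)X(-1)$, and $X(-1)^2=I$. So the matrices of $\Omega_+$ are simultaneously similar to those of $\Omega_-$.

(c) Let $V=\begin{pmatrix}1&-\mu\\0&\nu\end{pmatrix}$. Then $VX(a)V^{-1}=\operatorname{diag}(a,1)$, and on both arcs

$$VHV^{-1}=\begin{pmatrix}\eta_*(1+\omega_*\mu^2)&a_2\,\omega_*\mu\nu\\-a_1\,\omega_*\mu\nu&\eta_*-\omega_*\mu^2\end{pmatrix}. \tag{12}$$

We have $\omega_*\rho^2=2(\nu_*-1)=2\eta_*(\nu_*+1)$. Hence the moduli of the entries in (12) are bounded by the entries of $N(|a_1|)$, where

$$N(a)=\begin{pmatrix}\eta_*(2\nu_*-1)&\omega_*\rho\nu_*\,\eta_*/a\\\omega_*\rho\nu_*\,a&\eta_*(2\nu_*+1)\end{pmatrix},\qquad\eta_*\leqslant a\leqslant1.$$

These entries are convex in $a$. So $N(a)$ is bounded entrywise by a convex combination of $N(1)$ and $N(\eta_*)=N(1)^{\mathrm T}$. It follows that $\|VHV^{-1}\|_2\leqslant\|N(1)\|_2$.

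For $\mu=\rho$ and $E=\operatorname{diag}(1,-1)$, the matrix (12) equals $EN(a_1)$ on $\Omega_-$ and $N(|a_1|)E$ on $\Omega_+$. A step with $a_1=\eta_*$ followed by a step with $a_1=-1$ therefore gives $N(1)N(1)^{\mathrm T}$. Hence $r(\Omega_-\cup\Omega_+)=\|N(1)\|_2$.

The spectral norm of a real $2\times2$ matrix $(n_{ij})$ is

$$\tfrac12\sqrt{(n_{11}+n_{22})^2+(n_{12}-n_{21})^2}+\tfrac12\sqrt{(n_{11}-n_{22})^2+(n_{12}+n_{21})^2}.$$

Together with $\omega_*^2\rho^2=4\eta_*$ and $(1-\eta_*^2)\rho=2\eta_*\gamma_*$, this gives (10).

(d) The factors are attained by periodic sequences, so each of the three sets is safe exactly when its factor is less than 1. For (9) this means $\gamma_*<\cosh s_*$, which by (8) is $3\rho^4<4$. For (10) it means $\gamma_*\nu_*<\sinh s_*$, which is $\rho^2(1+\rho^2)<1$. □

**Remark 1** The extremal pairs lie on the boundary of $[0,2]^2$. By continuity, whenever the factor exceeds 1 there are also divergent sequences of optimal pairs in $(0,2)^2$, the range used in Ref. 3.

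For large $\rho$ the parameter $\omega$ ranges over an interval of length about $2/\rho$ on $\Omega_-$. A much smaller variation already causes divergence.

**Theorem 2** *Let $(\omega,\tau),(\omega',\tau')\in\Omega_-$ with $|\omega-\omega'|\geqslant4/\rho^2$. If the two pairs are used in turn, each for $m=\lceil\rho/2\rceil$ steps, then the error grows exponentially for some initial guess.*

*Proof*: The hypothesis forces $\rho>2$. Take $\mu=\rho$, $a=1-\omega$ and $a'=1-\omega'$. The two blocks have the double eigenvalue $-\eta_*$, so $H=-\eta_*(I+G)$ and $H'=-\eta_*(I+G')$ with $G^2=G'^2=0$. By (12),

$$2+\operatorname{tr}G'G=\eta_*^{-2}\operatorname{tr}\big(EN(a')EN(a)\big)=2-\frac{4\nu_*^2(a-a')^2}{aa'}.$$

Hence $\eta_*^{-2m}H'^mH^m=(I+mG')(I+mG)$ has determinant 1 and trace $2-4Q^2$, where

$$Q=\frac{m\nu_*|a-a'|}{\sqrt{aa'}}. \tag{13}$$

If $Q\geqslant1$, the spectral radius of $H'^mH^m$ is thus $\eta_*^{2m}(Q+\sqrt{Q^2-1})^2$. It exceeds 1 when $Q>\cosh ms_*$.

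Put $y=2m/\rho\in[1,2]$. Then $Q\geqslant2y$, and $ms_*\leqslant y$ by (8). Finally, $\cosh y<2y$ at $y=1$ and $y=2$, and hence on $[1,2]$ by convexity. □

## SAFE SETS OF PARAMETERS

In this section we represent each step as the exact flow of a differential equation. Choose a unit vector $e$ with $Ke=e$, and identify $y_1e+y_2Je$ with $z=y_1+\mathrm iy_2$. Then $J$ becomes multiplication by $\mathrm i$, and $K$ becomes complex conjugation.

**Lemma 3** *Let $\omega,\tau\in[0,1)$ and $0<\mu\sinh(s/2)<1$. Define $\theta\in(0,\pi)$ by $\sin(\theta/2)=\mu\sinh(s/2)$. Then $H(\omega,\tau)$ is the flow over time $\ell$ of*

$$\dot z=(\mathrm i-\kappa)z+\zeta\bar z, \tag{14}$$

*where*

$$\ell=\frac{\alpha\theta}{\sin\theta},\qquad\kappa=\frac s\ell,\qquad\zeta=\frac{\nu(d+2\mathrm i\mu w)}{1-Mw}.$$

*Proof*: Let $G=\alpha J+\beta_1K+\beta_2JK$, which acts as $z\mapsto\alpha(\mathrm iz+\zeta\bar z)$. We have $c=\cos\theta$, and $G^2=-\sin^2\theta\,I$ by (5). So (4) reads $H=\exp(-sI+\theta G/\sin\theta)$. □

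For $|\zeta|<1$ define

$$f(\phi;\zeta,\kappa)=\frac{\operatorname{Re}(\zeta e^{-2\mathrm i\phi})-\kappa}{1+\operatorname{Im}(\zeta e^{-2\mathrm i\phi})}.$$

The next lemma is the standard comparison behind the worst-trajectory method [12, 13].

**Lemma 4** *Let $z=|z|e^{\mathrm i\phi}\neq0$ solve (14) for all positive times, with piecewise constant coefficients and $\sup|\zeta|<1$. Let $g$ be continuous and $\pi$-periodic.*

(i) *If $f\leqslant g(\phi)$ along the solution and $\int_0^\pi g<0$, then $z\to0$.*

(ii) *If $f\geqslant g(\phi)$ along the solution and $\int_0^\pi g>0$, then $|z|$ grows exponentially.*

*Proof*: We have $\dot z/z=\mathrm i-\kappa+\zeta e^{-2\mathrm i\phi}$. Hence $\dot\phi\geqslant1-\sup|\zeta|>0$ and $\mathrm d\ln|z|/\mathrm d\phi=f$. Now integrate in $\phi$. □

We first let the two parameters vary independently.

**Theorem 3** *Let $0<\bar\omega<\omega_*$, and put*

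$$\bar s=-\ln(1-\bar\omega),\qquad\bar\theta=2\arcsin\Big(\rho\sinh\frac{\bar s}2\Big),\qquad\varepsilon=\frac{\nu_*\bar\omega}{2-\bar\omega}<1.$$

*Consider the inequality*

$$\sin m\bar\theta<\sqrt{1-\varepsilon^2}\,\cosh m\bar s. \tag{15}$$

(i) *If (15) holds for all real $m>0$, then $[0,\bar\omega]^2$ is safe.*

(ii) *If $[0,\bar\omega]^2$ is safe, then (15) holds for all integers $m>0$.*

(iii) *For an unbounded set of values of $\rho$, the condition in (i) is also necessary.*

(iv) *For every $\rho$, the square $[0,\pi/(\rho^2+6)]^2$ is safe.*

*Proof*: Let $F=H(\bar\omega,0)$ for $\mu=\rho$. Its data in Lemma 3 are $\zeta=\varepsilon$ and two numbers $\bar\ell$, $\bar\kappa$. The flow of the same equation over time $m\bar\ell$, for real $m>0$, is

$$F^m=e^{-m\bar s}\Big(\cos m\bar\theta\;I+\frac{\sin m\bar\theta}{\sqrt{1-\varepsilon^2}}(J+\varepsilon K)\Big).$$

Therefore

$$\det\big(e^{m\bar s}J^{-1}F^m\big)=1,\qquad\operatorname{tr}\big(e^{m\bar s}J^{-1}F^m\big)=\frac{2\sin m\bar\theta}{\sqrt{1-\varepsilon^2}}. \tag{16}$$

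(i) Fix $\mu\leqslant\rho$. Apply Lemma 3 to each sweep $H(\omega_k,0)$ or $H(0,\tau_k)$ separately, omitting sweeps with parameter zero. For a single sweep $w=0$, so $\zeta$ is real, $|\zeta|\leqslant\varepsilon$, and

$$\kappa=\frac1\mu\cdot\frac s{\sinh s}\cdot\frac{\sin\theta}\theta\in[\bar\kappa,1/\mu].$$

The lower bound holds because the three factors are decreasing functions of $\mu$, $s$ and $\theta$. The upper bound gives $\ell\geqslant\mu s$, so the total time is infinite.

For real $\zeta$, the derivative $\partial f(\phi;\zeta,\bar\kappa)/\partial\zeta$ has the sign of $\cos2\phi-\bar\kappa\sin2\phi$. Along the solution we thus have

$$f\leqslant g(\phi):=\max\{f(\phi;\varepsilon,\bar\kappa),\,f(\phi;-\varepsilon,\bar\kappa)\}.$$

The function $g$ has period $\pi/2$ and equals $f(\phi;\varepsilon,\bar\kappa)$ on some interval $[\phi_0,\phi_0+\pi/2]$. Let $\Lambda$ be its integral over this interval. The flow with coefficients $\varepsilon$, $\bar\kappa$ carries $e^{\mathrm i\phi_0}$ to $\mathrm ie^\Lambda e^{\mathrm i\phi_0}$ in some time $m\bar\ell>0$. So $e^\Lambda$ is an eigenvalue of $J^{-1}F^m$. By (16) and (15),

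$$\cosh(\Lambda+m\bar s)=\frac{\sin m\bar\theta}{\sqrt{1-\varepsilon^2}}<\cosh m\bar s.$$

Hence $\Lambda<0$, and Lemma 4 applies.

(ii) If (15) fails for an integer $m$, then by (16) the matrix $J^{-1}F^m$ has a real eigenvalue of at least 1. By (7), using $(\bar\omega,0)$ and $(0,\bar\omega)$ in turn, each for $m$ steps, does not give convergence.

(iii) For $q>0$ let

$$\Phi(q)=\max_{y>0}\frac{\sin y}{\cosh(y/q)}.$$

The maximum is attained at the unique root $y(q)\in(0,\pi/2)$ of $q\cot y=\tanh(y/q)$. Both functions are continuous, $\Phi$ is increasing, and $0<\Phi<1$. As $q\to\infty$ we have $\Phi\to1$ and $y\to\pi/2$. The condition in (i) is equivalent to

$$\Phi(\bar\theta/\bar s)^2+\varepsilon^2<1. \tag{17}$$

Let $\bar s$ increase from 0 to $s_*$. Then $\varepsilon$ increases from 0 to 1. The ratio $\bar\theta/\bar s$ increases from $\rho$, because $\bar\theta$ is a convex function of $\bar s$ that vanishes at 0. So (17) holds exactly for $\bar s<s_c$, where $s_c\in(0,s_*)$ depends continuously on $\rho$.

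At $\bar s=s_c$, equality holds in (15) for $m=m_c(\rho):=y(\bar\theta/\bar s)/\bar\theta$. As $\rho\to\infty$, we have $\bar\theta/\bar s\to\infty$ and hence $\varepsilon\to0$. The identity

$$\tan\frac{\bar\theta}2=\frac{\rho\tanh(\bar s/2)}{\sqrt{1-\varepsilon^2}}=\frac\rho{\nu_*}\cdot\frac\varepsilon{\sqrt{1-\varepsilon^2}} \tag{18}$$

then gives $\bar\theta\to0$, so $m_c\to\infty$. By continuity, $m_c(\rho)$ is an integer for an unbounded set of $\rho$. For these $\rho$, part (ii) shows that the square with $\bar s=s_c$ is not safe. Neither is any larger square.

(iv) For $0<y<\pi/2$,

$$\frac{\cosh^2(y/q)}{\sin^2y}-1\geqslant\sinh^2\frac yq+\cot^2y\geqslant\frac{y^2}{q^2}+\Big(\frac\pi2-y\Big)^2\geqslant\frac{\pi^2}{4(1+q^2)}.$$

By (18), $q=\bar\theta/\bar s\leqslant\rho/\sqrt{1-\varepsilon^2}$, so $1+q^2\leqslant\nu_*^2/(1-\varepsilon^2)$. Thus

$$\Phi(q)^{-2}-1\geqslant\frac{\pi^2(1-\varepsilon^2)}{4\nu_*^2}.$$

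Condition (17) follows if the right-hand side exceeds $\varepsilon^2/(1-\varepsilon^2)$, that is, if $2\nu_*\varepsilon/\pi+\varepsilon^2<1$.

For $\bar\omega=\pi/(\rho^2+6)$ we have $\varepsilon=\pi\nu_*/(2R)$ with $R=\nu_*^2+5-\pi/2>\nu_*^2+\pi^2/4$. Hence

$$\frac{2\nu_*\varepsilon}\pi+\varepsilon^2=\frac{\nu_*^2}R+\frac{\nu_*^2}R\cdot\frac{\pi^2}{4R}<1.$$

In particular $\varepsilon<1$, so $\bar\omega<\omega_*$ and (i) applies. □

**Remark 2** By (4) and (5), a single sweep has spectral norm $\eta(|\beta_1|+\sqrt{1+\beta_1^2})$. All sweeps with parameter in $(0,\bar\omega]$ are therefore contractions in this norm exactly when $\bar\omega<2/(1+\rho\nu_*)$. This elementary bound is better than (iv) for small $\rho$, but it is asymptotic to $2\rho^{-2}$. Corollary 1 shows that the constant $\pi$ in (iv) is the best possible.

We now turn to sets of arbitrary shape. For $\Omega\subset[0,1)^2$, let $P_\mu(\Omega)$ be the perimeter of the closed convex hull of the points

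$$\xi=(t_1-t_2)+2\mathrm i\mu\,t_1t_2,\qquad(\omega,\tau)\in\Omega.$$

The perimeter of a segment is twice its length.

**Theorem 4** *There are absolute constants $C,\delta_0>0$ with the following property. Let $\Omega\subset[0,1)^2\setminus\{(0,0)\}$ be nonempty, with $\nu_*(\omega+\tau)\leqslant\delta\leqslant\delta_0$ on $\Omega$.*

(i) *If $\rho\nu_*P_\rho(\Omega)\leqslant2\pi(1-C\delta)$, then $\Omega$ is safe.*

(ii) *If $\rho\nu_*P_\rho(\Omega)\geqslant2\pi(1+C\delta)$, then the error grows exponentially for some sequence in $\Omega$ and some initial guess.*

*Proof*: All implied constants are absolute, and $\delta_0$ is taken small. Fix $\mu\leqslant\rho$. Since $\nu(t_1+t_2)\leqslant\delta$, we have $Mw\leqslant\delta^2/2$, $\nu s=O(\delta)$ and $\theta=O(\delta)$. Lemma 3, applied to whole steps, gives

$$\ell=\mu s\big(1+O(\delta^2)\big)=O(\delta),\qquad\kappa=\frac{1+O(\delta^2)}\mu,\qquad\zeta=\frac{\nu\xi}{1-Mw}=O(\delta).$$

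The total time is infinite whenever $\sum(\omega_k+\tau_k)=\infty$. If $\mu<1$, then $f\leqslant-1/4$, and this component of the error tends to zero by Lemma 4.

Let $\mu\geqslant1$ and $P=P_\mu(\Omega)$. Fix one pair of $\Omega$, with data $\xi_0,w_0,\zeta_0$. For every pair of $\Omega$ we have $|\xi-\xi_0|\leqslant P/2$, and hence $M|w-w_0|\leqslant MP/(4\mu)\leqslant\nu P$. Therefore

$$\zeta-\zeta_0=\frac{\nu(\xi-\xi_0)+\zeta_0M(w-w_0)}{1-Mw}=\nu(\xi-\xi_0)+O(\delta\nu P).$$

On a disc $|\zeta|=O(\delta)$, the function $f(\phi;\zeta,0)-\operatorname{Re}(\zeta e^{-2\mathrm i\phi})$ has gradient $O(\delta)$ with respect to $\zeta$. Writing $\Pi=\mu\nu P$, we obtain

$$f(\phi;\zeta,\kappa)=f(\phi;\zeta_0,0)+\nu\operatorname{Re}\big((\xi-\xi_0)e^{-2\mathrm i\phi}\big)-\frac1\mu+O\Big(\frac{\delta(\Pi+1)}\mu\Big). \tag{19}$$

Define

$$h(\psi)=\sup_\Omega\operatorname{Re}\big((\xi-\xi_0)e^{-\mathrm i\psi}\big),\qquad g_0(\phi)=f(\phi;\zeta_0,0)+\nu h(2\phi)-\frac1\mu.$$

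Cauchy's formula [14] states that the integral of the support function of a compact plane convex set equals its perimeter. Thus $\int_0^{2\pi}h=P$. Also, $f(\phi;\zeta_0,0)$ is the derivative of the $\pi$-periodic function $-\frac12\ln\big(1+\operatorname{Im}(\zeta_0e^{-2\mathrm i\phi})\big)$. Hence

$$\int_0^\pi g_0=\frac{\Pi-2\pi}{2\mu}. \tag{20}$$

(i) Shrinking imaginary parts does not increase perimeters, so $\Pi\leqslant\rho\nu_*P_\rho(\Omega)\leqslant2\pi(1-C\delta)$. By (19), $f\leqslant g_0+C_1\delta(\Pi+1)/\mu$ for an absolute constant $C_1$. By (20), this bound has negative integral over $[0,\pi]$ if $C>(2\pi+1)C_1$. Lemma 4 gives convergence.

(ii) Take $\mu=\rho$. Since $\nu_*P_\rho(\Omega)=O(\delta)$, the hypothesis forces $\rho\geqslant1$. Replace $\Omega$ by a finite subset for which $\Pi\geqslant2\pi(1+C\delta/2)$, and form $P$, $h$ and $g_0$ for this subset.

Start from any $z\ne0$. At each step, with current angle $\phi$, choose a pair that attains $h(2\phi)$. During the step $\phi$ changes by $O(\delta)$. Both $h(2\phi)$ and $\operatorname{Re}((\xi-\xi_0)e^{-2\mathrm i\phi})$ are Lipschitz in $\phi$ with constant $P$, so they differ by $O(\delta P)$ throughout the step. By (19),

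$$f\geqslant g_0-C_2\delta(\Pi+1)/\mu$$

along the whole solution, with $C_2$ absolute. By (20), $\mu$ times the integral of this bound over $[0,\pi]$ is

$$(\Pi-2\pi)\big(\tfrac12-\pi C_2\delta\big)-\pi(2\pi+1)C_2\delta.$$

This is positive if $\pi C_2\delta_0\leqslant1/4$ and $C>4(2\pi+1)C_2$. The subset is finite, so the step times $\ell$ have a positive lower bound. Lemma 4 now gives exponential growth in $k$. □

Ref. 3 selects its parameters on rays $\omega=\lambda\tau$. The ray $\lambda=0$ is SOR with backward sweeps, and the ray $\lambda=1$ is SSOR.

**Corollary 1** *For each of the following families, let $\bar\omega_c$ be the supremum of the $\bar\omega$ for which the set is safe. As $\rho\to\infty$, uniformly in $n$, $W$ and $T$:*

(i) *for the square $[0,\bar\omega]^2$, $\ \bar\omega_c\sim\pi\rho^{-2}$;*

(ii) *for $\{(\lambda\tau,\tau):0<\tau\leqslant\bar\omega\}$ with fixed $0\leqslant\lambda<1$, $\ \bar\omega_c\sim2\pi\rho^{-2}/(1-\lambda)$;*

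(iii) *for $\{(\tau,\tau):0<\tau\leqslant\bar\omega\}$, $\ \bar\omega_c\sim\sqrt{2\pi}\,\rho^{-3/2}$.*

*Proof*: Subsets of safe sets are safe, and the idle pair $(0,0)$ may be removed. In (i) and (ii), the convex hull is within Hausdorff distance $O(\rho\bar\omega^2)$ of a segment of length $\bar\omega$ or $(1-\lambda)\bar\omega/2$, respectively. For $\bar\omega=y\rho^{-2}$ with fixed $y>0$, we have $\delta=O(1/\rho)$, and $\rho\nu_*P_\rho$ tends to $2y$ or $(1-\lambda)y$.

In (iii) the hull is a vertical segment, and $P_\rho=4\rho\bar\omega^2/(2-\bar\omega)^2$. For $\bar\omega=y\rho^{-3/2}$ we have $\delta=O(\rho^{-1/2})$ and $\rho\nu_*P_\rho\to y^2$.

By Theorem 4, each set is safe for large $\rho$ if its limit is below $2\pi$, and is not safe if its limit is above $2\pi$. □

With constant parameters, Lemma 2 gives a threshold of order $1/\rho$ in all three cases. Varying the parameters thus separates methods that have the same spectra, and the constraint $\omega_k=\tau_k$ enlarges the safe range by a factor of order $\sqrt\rho$.

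## ACCELERATED VARIANT OF THE NONSTATIONARY METHOD

The accelerated method (AMSSOR) of Ref. 3 applies MSSOR to an equivalent system with $\hat W=W+T$ and $\hat T=T-W$. In this section the optimal arcs are those of that system.

**Corollary 2** *Let $T$ be positive semidefinite and $T\ne W$.*

(i) *Each optimal arc is safe for AMSSOR. Its worst-case factor is at most $(3-2\sqrt2)(2\sqrt2+\sqrt7)\approx0.939$, with equality if $T$ is singular.*

(ii) *The union of the two arcs is safe if and only if all eigenvalues of $S$ lie in $(1/\mu_0,\mu_0)$, where $\mu_0=(1+\rho_0)/(1-\rho_0)\approx8.35$ and $\rho_0=\big((\sqrt5-1)/2\big)^{1/2}$.*

*Proof*: The matrix $\hat W$ is positive definite. The eigenvalues of $\hat W^{-1}\hat T$ are $(\mu-1)/(\mu+1)$, where $\mu\geqslant0$ runs over the eigenvalues of $S$. Its spectral radius is therefore at most 1, with equality if $T$ is singular. It is less than $\rho_0$ exactly when $1/\mu_0<\mu<\mu_0$ for all $\mu$.

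Since $\gamma_*=(1+\eta_*)/\sqrt{\eta_*}$, the factor (9) equals

$$\sqrt{\eta_*}\,\Big(1+\eta_*+\sqrt{1+\eta_*+\eta_*^2}\Big),$$

which increases with the spectral radius. Both claims now follow from Theorem 1. □

The acceleration thus guarantees convergence on each arc, but it does not preserve the stationary factor, which is at most $3-2\sqrt2\approx0.172$.

## NUMERICAL EXAMPLES

The numbers in this section are evaluations of the formulae above. Table 1 compares the stationary optimal factor with (9) and (10).

**Table 1** Convergence factors when every step uses an optimal pair.

| $\rho$ | Fixed pair | Worst case, one arc | Worst case, both arcs |
|---|---|---|---|
| 1/2 | 0.056 | 0.492 | 0.563 |
| 1 | 0.172 | 0.939 | 1.394 |
| 4/3 | 0.250 | 1.198 | 2.113 |
| 2 | 0.382 | 1.618 | 3.857 |
| 10 | 0.819 | 3.074 | 33.11 |

**Example 1** Let $n=1$, $W=3$ and $T=4$, so that $\eta_*=1/4$. The optimal pairs $(3/4,0)$ and $(0,3/4)$ give

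$$F=\frac14\begin{pmatrix}1&4\\-1&-3\end{pmatrix},\qquad B=\frac14\begin{pmatrix}-3&1\\-4&1\end{pmatrix},\qquad BF=-\frac1{16}\begin{pmatrix}4&15\\5&19\end{pmatrix}.$$

Both $F$ and $B$ have spectral radius $1/4$, while $BF$ has spectral radius $(23+5\sqrt{21})/32\approx1.435$. The positive pairs $(1/16,11/15)$ and $(11/15,1/16)$ are also optimal. Alternating them gives $Q=161/72$ in (13), and the error grows by a factor of about 1.059 per step.

**Example 2** Take Example 1 of Ref. 3 on the $16\times16$ grid, with time step equal to the mesh size $1/17$. The smallest eigenvalue of the discrete negative Laplacian is about 19.68, which gives $\rho\approx2.428$. Each optimal pair has factor 0.448, whereas $r(\Omega_-)\approx1.83$. For AMSSOR the corresponding factors are 0.040 and 0.412.

## CONCLUSIONS

The optimal pairs of the MSSOR method all give the same convergence factor when held fixed, but in general they cannot be mixed. We have found the exact worst-case factor of mixing them for every system (1). For small parameters, safety is governed by a perimeter. This gives the sharp asymptotic ranges $\pi\rho^{-2}$, $2\pi\rho^{-2}$ and $\sqrt{2\pi}\,\rho^{-3/2}$ for MSSOR, SOR and SSOR. Two questions are left open: the exact largest safe square for general $\rho>1$, and the form of Theorem 4 when $\nu_*(\omega+\tau)$ is not small.

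## REFERENCES

1. Salkuyeh DK, Hezari D, Edalatpour V (2015) Generalized successive overrelaxation iterative method for a class of complex symmetric linear system of equations. *Int J Comput Math* **92**, 802–15.
2. Liang ZZ, Zhang GF (2016) On SSOR iteration method for a class of block two-by-two linear systems. *Numer Algorithms* **71**, 655–71.
3. Xie Y, Ma C (2019) A modified SSOR iterative method for a class of block two-by-two linear systems. *ScienceAsia* **45**, 187–93.
4. D'Sylva E, Miles GA (1964) The SSOR iteration scheme for equations with $\sigma_1$ ordering. *Comput J* **6**, 366–7.
5. Lynn MS (1964) On the equivalence of SOR, SSOR and USSOR as applied to $\sigma_1$-ordered systems of linear equations. *Comput J* **7**, 72–5.
6. Ostrowski AM (1954) On the linear iteration procedures for symmetric matrices. *Rend Mat Appl* **14**, 140–63.
7. Chazan D, Miranker W (1969) Chaotic relaxation. *Linear Algebra Appl* **2**, 199–222.
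8. Hadjidimos A, Stratis P (2007) Minimization of the spectral norm of the SOR operator in a mixed case. *Electron Trans Numer Anal* **28**, 78–94.
9. Skeel RD (1993) Variable step size destabilizes the Störmer/leapfrog/Verlet method. *BIT* **33**, 172–5.
10. Piché R (1998) *On the Parametric Instability Caused by Step Size Variation in Runge-Kutta-Nyström Methods*, Mathematics Report 73, Tampere University of Technology.
11. Guglielmi N, Protasov V (2013) Exact computation of joint spectral characteristics of linear operators. *Found Comput Math* **13**, 37–97.
12. Boscain U (2002) Stability of planar switched systems: the linear single input case. *SIAM J Control Optim* **41**, 89–112.
13. Balde M, Boscain U, Mason P (2009) A note on stability conditions for planar switched systems. *Int J Control* **82**, 1882–8.
14. Santaló LA (1976) *Integral Geometry and Geometric Probability*, Addison-Wesley.
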